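# Large Margins Remove the Cost of Target Movement When Separable Data Drift Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kivinen, Smola and Williamson asked whether a positive margin reduces the number of mistakes made in tracking a moving linear classifier. With or without a margin, their bounds grow linearly with the distance $D$ travelled by the target. We show, for the Euclidean norm and three models of slowly moving separable data, that large margin algorithms avoid this cost.

First, suppose that an arbitrary sequence splits into epochs that are separable with margin $\mu$, each lying within $\mu^4/4096$ of the convex hull of the previous one. Then a variant of ALMA makes at most $12/\mu^2$ mistakes without knowing the epochs. Second, let many independent examples be drawn along a fixed path on which the distribution and its maximum margin classifier are piecewise continuous. Then NORMA with a Perceptron fallback pays, with high probability, only for the squared jumps of that classifier. Third, let two separated classes move at speed $\Delta$ and keep a prescribed probability near their boundaries. Then the minimax probability of a mistake is $\exp(-(I+o(1))/\Delta)$, and we determine $I$ exactly.

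Each model contains instances that force any given mistake-driven algorithm to make $\Omega(D/\mu^2)$ mistakes in expectation.

## 1 Introduction

An online linear classifier keeps a weight vector $w_t$, predicts the label $y_t$ by the sign of $w_t\cdot x_t$, and may then change the vector. A mistake-driven algorithm changes it only after a wrong prediction. A large margin algorithm also reacts when the prediction was right but $y_tw_t\cdot x_t$ was small.

Kivinen, Smola and Williamson [10] compared the two kinds of algorithm on moving targets. Suppose that instances and targets lie in the unit ball, and that the target has margin $\mu$ and travels a distance $D$. They showed that a version of Gentile's ALMA [5] makes at most
$$(1+2D)/\mu^2 \tag{1}$$
mistakes. They obtained this bound both with a zero margin parameter and with a positive one, and found a similar tie for their weight decay algorithm NORMA. In their experiments, however, the positive margin did better. They left open *whether a margin can provably reduce the number of mistakes made on a moving target.*

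For deterministic algorithms, no bound in terms of $\mu$ and $D$ alone can show such a gain. Deleting trials does not increase $D$, so an algorithm keeps its bound if it is shown only the trials on which it errs [13]. This argument overlooks a feature of drifting data: the examples move along with the target. An example that is about to be misclassified is then preceded by similar ones with shrinking margins. A mistake-driven algorithm discards these warnings.

Other tracking bounds for linear predictors also charge for the distance travelled [2,8]. In statistical models of drift, the known error rates are powers of the drift rate [6,7,15]. Those models measure drift by probability rather than by distance, so they are not directly comparable with ours. Regret bounds in terms of squared movement are known against the minimisers of smooth, strongly convex losses, given several gradients per round [19]. Against arbitrary comparators they are impossible [9].

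Three lines of work are closer to ours. Exponentially small error rates are known for a fixed distribution under margin conditions [11,16]. Cutler, Drusvyatskiy and Harchaoui [4] bound, with high probability, the distance from stochastic gradient descent to a drifting minimiser. Kumar, Ma and Liang [12] observe that, given infinite data at each step, a margin carries a classifier across small displacements of the data without error. These works do not give mistake bounds that are free of $D$, or compare with mistake-driven learning.

We answer the question positively in three models of slow movement.

- **Arbitrary sequences (Theorem 1).** ALMA with shortened steps satisfies (1) up to a factor $4/3$. It also satisfies a bound in which a separable stretch of trials costs nothing if it lies within $\mu^4/4096$ of the convex hull of the preceding stretch.
- **Paths of distributions (Theorem 2).** Suppose the distribution and its maximum margin classifier are piecewise continuous, and the path is traversed slowly enough. Then, with high probability, the mistakes are bounded by the sum of the squared jumps of that classifier. With no switches, this is the Perceptron bound for a *fixed* target.
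- **Drifting classes (Theorem 3).** For separated classes that move at speed $\Delta$ and have prescribed probability near their boundaries, we find the exact exponent of the minimax mistake probability. It does not depend on the dimension.

Theorem 4 shows that in all three models (1) remains tight, up to a constant, for mistake-driven algorithms. The gap can be as large as $O(1)$ against $\Omega(T)$ mistakes in $T$ trials.

Section 2 defines the models and Section 3 the algorithms. The worst-case bound is proved in Section 4, the bounds for random data in Section 5, and the bound for mistake-driven algorithms in Section 6.

## 2 Basic Setting

Instances lie in the unit ball of a separable Hilbert space, so kernels are allowed. Labels are $\pm1$, and we write $z_t=y_tx_t$. An algorithm predicts a value in $\{-1,0,+1\}$ and makes a *mistake* if this value differs from $y_t$. For a linear hypothesis this means $w_t\cdot z_t\le0$. We write $\mathrm{Mist}$ for the number of mistakes in $T$ trials, $\Pi$ for the projection onto the unit ball, and $(a)_+$ for $\max\{a,0\}$.

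An algorithm is *mistake-driven* if its prediction depends only on $t$, $x_t$, a random seed, and the times and examples of its earlier mistakes. Its memory, its running time and the form of its hypotheses are unrestricted.

**Epochs.** Divide the trials into consecutive intervals, called *epochs*. Mark any $K$ trials as *outliers* and call the others *regular*, leaving at least one regular trial in each epoch. Let $E_k$ be the set of vectors $z_t$ from the regular trials of epoch $k$. The division is *$\mu$-separable* if for each $k$ some $u$ with $\|u\|\le1$ has $u\cdot z\ge\mu$ for all $z\in E_k$. The *novelty* of epoch $k\ge2$ is
$$a_k=\max_{z\in E_k}\ \mathrm{dist}(z,\mathrm{conv}\,E_{k-1}).$$
The epochs may have any lengths, and they appear only in the analysis. Small novelty plays a role like that of persistent excitation in adaptive control.

**Paths.** The *maximum margin classifier* of a distribution is the vector $u$ of least norm such that $u\cdot z\ge1$ almost surely. A *path* consists of points $0=s_0<\dots<s_m=1$ and, for each piece $j$, distributions $P^j_s$ indexed by $s\in[s_{j-1},s_j]$. On each closed piece we require two things:

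- $P^j_s$ is weakly continuous in $s$;
- its maximum margin classifier $u^j(s)$ exists and is continuous in $s$.

The *jumps* of the path are $J_1=\|u^1(0)\|$ and $J_j=\|u^j(s_{j-1})-u^{j-1}(s_{j-1})\|$ for $j\ge2$. The examples are independent, and trial $t$ is drawn from $P^j_{t/T}$ when $s_{j-1}<t/T\le s_j$.

The support of the distribution need not move continuously. New clusters may appear anywhere, as long as they do not make the maximum margin classifier jump.

**Drifting sources.** Let $\theta:[0,\infty)\to[0,1/3]$ be continuous and nondecreasing, and put $\theta(r)=0$ for $r<0$. A sequence of independent examples is a *$(\gamma,\theta,\Delta)$-source* if there are closed convex subsets $S_t^{+1},S_t^{-1}$ of the unit ball with the following properties.

1. Almost surely $x_t\in S_t^{y_t}$, and $\mathrm{dist}(S_t^{+1},S_t^{-1})\ge2\gamma$.
2. The Hausdorff distance between $S_t^y$ and $S_{t+1}^y$ is at most $\Delta$.
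3. For each label $y$, each $\|v\|\le1$ and each $r\ge0$,
$$\Pr\Big[y_t=y\ \text{ and }\ v\cdot x_t\ge\sup_{x\in S_t^y}v\cdot x-r\Big]\ge\theta(r).$$

In this model the separating hyperplane need not pass through the origin.

For example, take any compactly supported distribution whose two classes have disjoint closed convex hulls, and rotate it at speed at most $\Delta$. Cover the support of each class by finitely many balls of radius $r/2$ centred in that support. This shows that property 3 holds with some $\theta$ that is positive for all $r>0$.

## 3 The Algorithms

*Clipped ALMA* has parameters $0<\mu\le1$ and $\alpha\in[\eta,\mu/2]$, where $\eta=\mu^2/32$. It starts from $w_1=0$. Call $g_t=\mu/2-w_t\cdot z_t$ the *shortfall* at trial $t$. If $g_t<\eta$, the hypothesis is unchanged. Otherwise
$$w_{t+1}=\Pi(w_t+\tau_tz_t),\qquad \tau_t=\min\{\alpha,g_t\}.$$
For $\alpha=\eta$ this is exactly the Euclidean ALMA of [10], with norm bound $1$ and margin parameter $\mu/2-\eta$. For larger $\alpha$, the step is shortened when the margin is only just missed, as in the relaxation method [1] and in passive-aggressive learning [3].

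*NORMA* [10] with margin parameter $1$ starts from $w_1=0$ and sets
$$w_{t+1}=(1-\alpha\lambda)w_t+\alpha\sigma_tz_t,$$
where $\sigma_t=1$ if $w_t\cdot z_t\le1$ and $\sigma_t=0$ otherwise. We assume $0<\alpha\lambda\le1$, so that $\|w_t\|\le1/\lambda$ by induction.

With a small learning rate NORMA recovers slowly from a switch, so we add a fallback. *Guarded NORMA* runs NORMA on every trial and normally uses its prediction. When that prediction is wrong, say at trial $t$, a Perceptron with unit steps and initial vector $w_t$ handles trials $t,\dots,t+N-1$. The mistake at trial $t$ counts as the Perceptron's first. Afterwards the algorithm returns to NORMA's predictions.

The *hull rule* has one parameter $\Delta$ and stores the last $\lceil1/\Delta\rceil$ examples. For each label $y$ it computes
$$h_t(y)=\max_{\|v\|\le1}\ \min_{j}\ \big(v\cdot(x_t-x_j)+(t-j)\Delta\big),$$
where $j$ ranges over the stored trials with label $y$. An empty minimum is $+\infty$. This is the largest margin by which $x_t$ can be separated from class $y$, with an allowance for the age of each example. The rule predicts a label with the smaller value. Without the allowance it would be a nearest convex hull classifier, as in [18].

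## 4 Worst-Case Mistake Bounds

We want one algorithm that keeps the usual guarantee on every sequence and pays nothing for movement announced by earlier examples.

**Theorem 1.** *Run clipped ALMA on any sequence, and let $\varepsilon=\mu^4/4096$.*

*(a) For every $\mu$-separable division into epochs with $K$ outliers,*
$$\mathrm{Mist}\le\frac6{\alpha\mu}\Big(1+8\sum_{k\ge2}\nu_k\Big)+\frac{28K}\mu,\qquad \nu_k=\min\Big\{1,\frac{2(a_k-\varepsilon)_+}\mu\Big\}.$$

*(b) Let $\alpha=\mu/2$. For all $u_1,\dots,u_T$ in the unit ball with $\sum_t\|u_{t+1}-u_t\|\le D$,*
$$\mathrm{Mist}\le\frac43\Big(\frac{1+2D}{\mu^2}+\frac1\mu\sum_t(\mu-u_t\cdot z_t)_+\Big).$$

Part (b) follows the usual argument [8,10]. For part (a), the distance to a single target is the wrong measure of progress, because it can be large when no mistake is possible. We use the distance to the closed convex set
$$C_k=\{v:\ \|v\|\le1,\ v\cdot z\ge\mu/2\text{ for all }z\in E_k\}.$$
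The first lemma is an error bound of the kind due to Robinson [17].

**Lemma 1.** *Let $a\ge0$. If $\|w\|\le1$ and $w\cdot z\ge\mu/2-a$ for all $z\in E_k$, then $\mathrm{dist}(w,C_k)\le\min\{2,4a/\mu\}$.*

*Proof.* Let $u$ separate $E_k$ with margin $\mu$, and put $p=\min\{1,2a/\mu\}$. The vector $(1-p)w+pu$ lies in $C_k$ and is within $2p$ of $w$. ∎

The second lemma says that a hypothesis far from $C_k$ makes definite progress during the epoch, whatever the number and order of the examples. Let $\phi_k$ be the distance from the hypothesis to $C_k$ at the start of epoch $k$.

**Lemma 2.** *(i) An update on a regular trial of epoch $k$ lowers the squared distance to $C_k$ by at least $\tau_tg_t$.*

*(ii) If epoch $k$ has no outliers and $\phi_k>\mu/4$, the squared distance falls by at least $\eta\mu\phi_k/8$ during the epoch.*

*Proof.* Let $v$ be the point of $C_k$ nearest to $w_t$. Then $(v-w_t)\cdot z_t\ge g_t$, and the projection does not increase the distance to $v$. Hence
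$$\|w_t-v\|^2-\|w_{t+1}-v\|^2\ge2\tau_tg_t-\tau_t^2\ge\tau_tg_t,$$
which gives (i).

For (ii), Lemma 1 shows that at the start of the epoch some $z\in E_k$ has shortfall $g\ge\mu\phi_k/4>2\eta$. Every update has $g_t\ge\eta$ and $\tau_t\ge\eta$, and moves the hypothesis by at most $\tau_t$.

If the steps taken before $z$ arrives add up to $g/2$ or more, then by (i) they lower the squared distance by at least $\eta g/2$. Otherwise $z$ arrives with shortfall above $g/2>\eta$. It then causes an update, which alone lowers the squared distance by at least $\eta g/2$. ∎

*Proof of Theorem 1.* (a) During epoch $k$ we use the potential
$$\Psi=\big(\mathrm{dist}(w,C_k)^2-\mu^2/16\big)_+.$$
Let $\Psi_k$ be its value at the start of the epoch, and put $r_k=\min\{\Psi_k,\eta\mu\phi_k/16\}$.

*Change of epoch.* Every $v\in C_{k-1}$ has $v\cdot z\ge\mu/2-a_k$ on $E_k$. By Lemma 1, replacing $C_{k-1}$ with $C_k$ increases the distance by at most
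$$\min\{2,4a_k/\mu\}\le4\varepsilon/\mu+2\nu_k=\eta\mu/32+2\nu_k.$$
The squared distance increases by at most $2\phi_k$ times this amount, and $\phi_k\le2$. The potential also cannot rise by more than $\Psi_k$. So it rises by at most $r_k+8\nu_k$.

*Single trials.* A regular trial never raises $\Psi$. At a regular mistake we have $g_t\ge\mu/2$ and $\tau_t=\alpha$. The distance before such a mistake is at least $\mu/2$, so $\Psi\ge3\mu^2/16\ge3\alpha\mu/8$. By Lemma 2(i), the mistake therefore lowers $\Psi$ by at least $3\alpha\mu/8$. An outlier moves the hypothesis by at most $\alpha$, and so raises $\Psi$ by at most $4\alpha$.

*Whole epochs.* Let epoch $k$ contain $M_k$ regular mistakes and $K_k$ outliers, and let $Q_k$ be the net fall of $\Psi$ during it. We claim that
$$Q_k\ge r_k+\tfrac3{16}\alpha\mu M_k-5\alpha K_k. \tag{2}$$
If $K_k\ge1$, this follows from the estimates for single trials, because $r_k\le\eta\mu/8\le\alpha$. If $K_k=0$ and $\Psi_k=0$, both sides are zero.

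In the remaining case Lemma 2(ii) gives
$$Q_k\ge\min\{\Psi_k,\eta\mu\phi_k/8\}\ge r_k,$$
which is (2) when $M_k=0$. When $M_k\ge1$ we have $\phi_k\ge\mu/2$, since the distance does not increase during the epoch. Then $\Psi_k\ge3\phi_k^2/4\ge\eta\mu\phi_k/8$, so $Q_k\ge2r_k$. Averaging this with $Q_k\ge3\alpha\mu M_k/8$ proves (2).

The potential is nonnegative and $\Psi_1\le1$, so $\sum_kQ_k\le1+\sum_{k\ge2}(r_k+8\nu_k)$. With (2) this yields
$$\tfrac3{16}\alpha\mu\sum_kM_k\le1+8\sum_{k\ge2}\nu_k+5\alpha K.$$
Adding at most $K$ mistakes on the outliers gives (a).

(b) Write $\ell_t=(\mu-u_t\cdot z_t)_+$. Since $(u_t-w_t)\cdot z_t\ge\mu/2+g_t-\ell_t$, an update lowers $\|w-u_t\|^2$ by at least
$$2\tau_t(\mu/2+g_t-\ell_t)-\tau_t^2\ge\tau_t(\mu+g_t)-\mu\ell_t.$$
The term $\tau_t(\mu+g_t)$ is positive, and at a mistake it is at least $3\mu^2/4$. Replacing $u_t$ with $u_{t+1}$ raises the squared distance by at most $\|u_{t+1}\|^2-\|u_t\|^2+2\|u_{t+1}-u_t\|$. The initial value is $\|u_1\|^2$. Summing gives $\frac34\mu^2\,\mathrm{Mist}\le1+2D+\mu\sum_t\ell_t$. ∎

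Suppose there are no outliers and no novelty exceeds $\varepsilon$. With $\alpha=\mu/2$ the algorithm then makes at most $12/\mu^2$ mistakes, however far the target travels. Unmodified ALMA, with $\alpha=\eta$, makes at most $192/\mu^3$. The algorithm gains from the convex hull of the previous epoch although it stores only one weight vector. We do not claim that the order $\mu^4$ of the tolerance is optimal.

A margin without regularisation need not be enough. Let $z_t$ be the unit vector at angle $t\Delta$ in the plane, where $0<\Delta<\pi/2$, and use the update $w\leftarrow w+(1-w\cdot z)_+z$ from $w=0$. Then $w_{t+1}=z_t-b_tz_t^\perp$, with $b_1=0$ and $b_{t+1}=b_t\cos\Delta+\sin\Delta$. The margin on the next example is $\cos\Delta-b_t\sin\Delta$, which tends to $-1$. This algorithm eventually errs on every trial, however slow the rotation.

## 5 Mistake Bounds for Random Data

Theorem 1 asks the examples themselves to move slowly. With random data and weight decay, it is enough that the distribution and its maximum margin classifier do so.

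**Theorem 2.** *Run guarded NORMA with $\lambda=T^{-1/4}$, $\alpha=T^{-1/2}$ and $N=\lceil T^{4/5}\rceil$. For every path there are $c>0$ and $T_0$ such that, for all $T\ge T_0$, with probability at least $1-\exp(-cT^{1/4})$,*
$$\mathrm{Mist}\le\sum_{j=1}^mJ_j^2.$$
*On the same event, NORMA itself makes no mistake outside the first $N$ trials of each piece.*

The *regularised risk* of a distribution is $F(w)=\frac\lambda2\|w\|^2+\mathbb E(1-w\cdot z)_+$. We first find one smooth comparator that nearly minimises it for all small $\lambda$.

**Lemma 3.** *Consider one piece of a path, with distributions $P_s$, risks $F_s$ and maximum margin classifiers $u(s)$. For every $\zeta>0$ there are $\iota,\lambda_0>0$ and a Lipschitz function $v(s)$ such that, for all $s$ and all $\lambda\le\lambda_0$,*
$$\|v(s)-u(s)\|\le\zeta,\qquad v(s)\cdot z\ge1+\iota\ \ P_s\text{-a.s.},\qquad F_s(v(s))\le\min F_s+\lambda\zeta.$$

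*Proof.* Let $B=\max_s\|u(s)\|$ and $G_\lambda(s)=\lambda^{-1}\min F_s$. Then $G_\lambda(s)\le\|u(s)\|^2/2$. So the minimiser has norm at most $B$ and expected hinge loss at most $\lambda B^2/2$.

For $\|w\|\le B$, the functions $z\mapsto(1-w\cdot z)_+$ are uniformly bounded and uniformly Lipschitz. Weak convergence is uniform over such a family, so $G_\lambda$ is continuous in $s$.

Fix $s$ and let $\lambda$ decrease to $0$. Then $G_\lambda(s)$ increases. Along a subsequence the minimisers converge weakly, and their limit has zero hinge loss by dominated convergence. The limit therefore has norm at least $\|u(s)\|$. Since the norm is weakly lower semicontinuous, $G_\lambda(s)\to\|u(s)\|^2/2$. This limit is continuous in $s$, so the convergence is uniform by Dini's theorem. Choose $\lambda_0$ so that the gap is at most $\zeta/2$.

Now take a piecewise linear $\hat u$ within $\iota$ of $u$, and set $v=\hat u/(1-2\iota)$. Its margin is at least $(1-\iota)/(1-2\iota)\ge1+\iota$, so $F_s(v(s))=\lambda\|v(s)\|^2/2$. For small $\iota$ we have $\|v-u\|\le\zeta$ and $\|v\|^2\le\|u\|^2+\zeta$ everywhere, which completes the proof. ∎

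Next we show that NORMA stays close to such a comparator. The proof uses a recursion for exponential moments, as in [4].

**Lemma 4.** *Let the examples be independent, with risks $F_t$. On an interval of trials starting at $t_0$, let fixed vectors $v_t$ satisfy $\|v_{t+1}-v_t\|\le\Delta$ and $F_t(v_t)\le\min F_t+\lambda\zeta$. Then for each $t$ in the interval, with probability at least $1-\exp(-\lambda\zeta/(18\alpha))$, NORMA satisfies*
$$\|w_t-v_t\|^2\le e^{-\alpha\lambda(t-t_0)/4}\|w_{t_0}-v_{t_0}\|^2+13\zeta+\frac{24\alpha}\lambda+\frac{12\Delta^2}{\alpha^2\lambda^2}.$$

*Proof.* Condition on the trials before $t_0$. Write $\kappa=\alpha\lambda$, $e_t=w_t-v_t$ and $q_t=\lambda w_t-\sigma_tz_t$. Then $w_{t+1}=w_t-\alpha q_t$ and $\|q_t\|\le2$.

The mean $\bar q_t$ of $q_t$ given the past is a subgradient of $F_t$ at $w_t$. Strong convexity gives $e_t\cdot\bar q_t\ge\frac\lambda2\|e_t\|^2-\lambda\zeta$. With $\chi_t=e_t\cdot(\bar q_t-q_t)$ we obtain
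$$\|w_{t+1}-v_t\|^2\le(1-\kappa)\|e_t\|^2+2\kappa\zeta+4\alpha^2+2\alpha\chi_t.$$
The inequality $(a+b)^2\le(1+\kappa/2)a^2+(1+2/\kappa)b^2$ then gives
$$\|e_{t+1}\|^2\le(1-\kappa/2)\|e_t\|^2+(2+\kappa)\alpha\chi_t+\omega,\qquad \omega=3\kappa\zeta+6\alpha^2+3\Delta^2/\kappa.$$

Given the past, $\chi_t$ has mean zero and lies in an interval of length $2\|e_t\|$. Put $\beta=\lambda/(18\alpha)$. By Hoeffding's lemma, the conditional mean of $\exp(\beta(2+\kappa)\alpha\chi_t)$ is at most $\exp(\beta\kappa\|e_t\|^2/4)$.

Let $A_t=\beta^{-1}\ln\mathbb E\exp(\beta\|e_t\|^2)$. Jensen's inequality yields $A_{t+1}\le(1-\kappa/4)A_t+\omega$, and hence
$$A_t\le e^{-\kappa(t-t_0)/4}\|e_{t_0}\|^2+4\omega/\kappa.$$
By Markov's inequality, $\|e_t\|^2>A_t+\zeta$ has probability at most $e^{-\beta\zeta}$. ∎

*Proof of Theorem 2.* Choose $0<\zeta<1/15$ so small that
$$(J_j+7\sqrt\zeta)^2+14\zeta<\lfloor J_j^2\rfloor+1\quad\text{for all }j.$$
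Apply Lemma 3 to each piece, and let $v_t$ be the resulting comparator at $s=t/T$. Within a piece it moves by $O(1/T)$ per trial. Let $t_j$ be the first trial of piece $j$.

With our tuning, the last two terms in Lemma 4 tend to zero. So for large $T$, with probability at least $1-T\exp(-\zeta T^{1/4}/18)$, every trial $t$ of every piece $j$ satisfies
$$\|w_t-v_t\|^2\le e^{-\alpha\lambda(t-t_j)/4}\|w_{t_j}-v_{t_j}\|^2+14\zeta. \tag{3}$$
Assume this event, and let $T$ be large.

We have $\|w_{t_j}\|\le T^{1/4}$ and $\alpha\lambda N\ge T^{1/20}$. Hence the right side of (3) is at most $15\zeta<1$ for $t\ge t_j+N$. Since $v_t\cdot z_t\ge1$, NORMA is correct on all these trials.

At the last trial of piece $j-1$, the hypothesis is within $\sqrt{15\zeta}$ of its comparator. In the next step the hypothesis moves by at most $2\alpha$, and the comparator by at most $J_j+2\zeta+o(1)$. Thus $\|w_{t_j}-v_{t_j}\|\le J_j+7\sqrt\zeta$. The same holds for $j=1$, because $w_1=0$. By (3),
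$$\|w_t-v_t\|^2<\lfloor J_j^2\rfloor+1\quad\text{throughout piece }j. \tag{4}$$

A Perceptron run can start only in the first $N$ trials of a piece. It lasts $N$ trials, so it ends inside the piece and is the only run there. Suppose it starts at trial $t$. The comparator moves by $O(N/T)\le\iota$ during the run, so $v_t$ has margin at least $1$ on all its examples. Each Perceptron mistake then lowers the squared distance to $v_t$ by at least $2-1=1$. By (4), the run contains at most $\lfloor J_j^2\rfloor$ mistakes. ∎

For comparison, let $B$ bound the norm of the classifiers. Let $D_1$ and $D_2$ be the sums of the distances and of the squared distances between consecutive classifiers. At margin $1$, the bound of [10] for NORMA is $B^2+B(\sqrt{TD_2}+D_1)$. If the classifier is piecewise Lipschitz, the bound of Theorem 2 is at most $B^2+D_2+o(1)$. The tuning does not depend on the path, although $T_0$ does.

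When the $J_j^2$ are integers, the bound is optimal within a factor $2$. To see this, let the labels be fair coin flips, and let piece $j$ add $J_j^2$ new orthonormal vectors with random signs to the support of $z$. Any algorithm errs with probability at least $1/2$ on the first appearance of each new vector.

We now ask exactly how rare mistakes can be made at a given speed.

**Theorem 3.** *Let $0<\gamma\le1/2$ and $0<\Delta\le1/2$, and put*
$$I=\frac12\int_0^{2\gamma}\ln\frac1{1-\theta(r)}\,dr.$$

*(a) On every $(\gamma,\theta,\Delta)$-source and at every trial $t>\lceil1/\Delta\rceil$, the hull rule errs with probability at most*
$$\exp\big(-I/\Delta+C\Delta^{-2/3}\ln(1/\Delta)\big),$$
*where $C$ is an absolute constant.*

*(b) For every algorithm and every $t$, there is a one-dimensional $(\gamma,\theta,\Delta)$-source on which the algorithm errs at trial $t$ with probability at least $\frac16\exp(-I/\Delta)$.*

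A union bound over directions would bring in the dimension. We avoid it by sample compression [14].

**Lemma 5.** *Consider a $(\gamma,\theta,\Delta)$-source. Fix a trial $t$, a set $A$ of $n$ earlier trials, numbers $b_j$ for $j\in A$, and $\xi>0$. The probability that some $\|v\|\le1$ satisfies*
$$v\cdot(x_t-x_j)\ge b_j\quad\text{for all }j\in A\text{ with }y_j=y_t$$
*is at most*
$$(2n+2)^{4/\xi^2}\prod_{j\in A}\big(1-\theta(b_j-(t-j)\Delta-2\xi)\big).$$

*Proof.* Suppose $v^*$ satisfies the inequalities. Start from $v=0$. While some inequality $j$ is violated by more than $\xi$, replace $v$ with $\Pi(v+\frac\xi4(x_t-x_j))$. Each step lowers $\|v-v^*\|^2$ by at least $\xi^2/2-\xi^2/4$. So after at most $L=\lfloor4/\xi^2\rfloor$ steps, all the inequalities hold up to $\xi$. There are at most $(n+1)^L$ possible lists of steps.

Fix a list, and condition on example $t$ and the listed examples. This determines $v$. Take an unlisted $j$ for which $r=b_j-(t-j)\Delta-2\xi$ is nonnegative. By properties 2 and 3, with probability at least $\theta(r)$ we have $y_j=y_t$ and
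$$v\cdot x_j\ge v\cdot x_t-(t-j)\Delta-r=v\cdot x_t-b_j+2\xi.$$
In that case inequality $j$ is violated by more than $\xi$.

The unlisted examples are independent. So the list succeeds with probability at most the stated product taken over the unlisted indices. Each missing factor is at least $2/3$. A union bound over the lists finishes the proof. ∎

*Proof of Theorem 3.* Write $f(r)=-\ln(1-\theta(r))$. This function is nondecreasing and at most $1/2$.

(a) By property 1, some unit vector $v$ has $v\cdot(x_t-x)\ge2\gamma$ for all $x\in S_t^{-y_t}$. Each stored $x_j$ with label $-y_t$ is within $(t-j)\Delta$ of this set, so $h_t(-y_t)\ge2\gamma$.

A mistake therefore requires $h_t(y_t)\ge2\gamma$. This is the event of Lemma 5, with $n=\lceil1/\Delta\rceil$ and $b_j=2\gamma-(t-j)\Delta$. Moreover,
$$\sum_{i=1}^nf(2\gamma-2\xi-2i\Delta)\ge\frac1{2\Delta}\int_{-\infty}^{2\gamma-2\xi-2\Delta}f(r)\,dr\ge\frac I\Delta-\frac{\xi+\Delta}{2\Delta}.$$
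Taking $\xi=\Delta^{1/3}$ gives the claim.

(b) We define two sources, indexed by $\sigma=\pm1$. For $i\ge0$ let $c_i=\min\{i\Delta,\gamma\}$. At trial $t-i$, class $\sigma$ occupies the interval $\sigma[c_i,2\gamma-c_i]$, and class $-\sigma$ is the single point $-\sigma(2\gamma-c_i)$. Call the two examples $(y(2\gamma-c_i),y)$, for $y=\pm1$, the *outer* examples. They belong to both sources.

The probabilities are as follows.

- If $i\ge1$ and $c_i<\gamma$, give the half-open interval $\sigma[c_i,2\gamma-c_i)$ mass $\theta(2\gamma-2c_i)$. Distribute it so that mass $\theta(r)$ lies within $r$ of $\sigma c_i$. Split the rest equally between the outer examples.
- If $c_i=\gamma$, give each outer example mass $1/2$.
- If $i=0$, give mass $1/3$ to each outer example and to $(0,\sigma)$. Keep this distribution after trial $t$.

Each outer example always has mass at least $1/3$, and properties 1–3 follow.

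Consider the event that all examples before trial $t$ are outer and $x_t=0$. Under either source its probability is
$$\frac13\exp\Big(-\sum_{i\ge1,\ i\Delta<\gamma}f(2\gamma-2i\Delta)\Big)\ge\frac13e^{-I/\Delta}.$$
Given this event, the observations have the same law under both sources, while $y_t=\sigma$. So under one of the sources the conditional probability of a mistake is at least $1/2$. ∎

The hull rule attains the optimal exponent without knowing $\gamma$ or $\theta$. Clipped ALMA also attains an exponential rate, though we do not get the optimal exponent for it. It needs neither $\Delta$ nor a store of examples.

**Corollary 1.** *Let $0<\gamma\le1$, and let $\theta(r)>0$ for all $r>0$. Run clipped ALMA with $\mu=\gamma/4$ on the instances $(x_t,1)/\sqrt2$. There are $c,\Delta_0>0$, depending only on $\gamma$ and $\theta$, such that on every $(\gamma,\theta,\Delta)$-source with $0<\Delta\le\Delta_0$,*
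$$\mathbb E\,\mathrm{Mist}\le\frac6{\alpha\mu}+Te^{-c/\Delta}.$$

*Proof.* Use epochs of $n=\lfloor\varepsilon/(4\Delta)\rfloor$ trials and no outliers. At the start of an epoch there are a unit vector $u$ and a number $|b|\le1$ with $y(u\cdot x+b)\ge\gamma$ on both classes. This margin stays above $\gamma/2$ during the epoch. So $(u,b)/\sqrt2$ separates the lifted examples with margin $\mu$.

If $a_k>\varepsilon$, some instance of epoch $k$ is more than $\varepsilon$ from the convex hull of the instances of epoch $k-1$ that share its label. Apply Lemma 5 with $b_j=\varepsilon$ and $\xi=\varepsilon/8$, noting that $(t-j)\Delta\le\varepsilon/2$. This gives
$$\mathbb E\sum_k\nu_k\le T(2n+2)^{256/\varepsilon^2}\big(1-\theta(\varepsilon/4)\big)^n.$$
The claim now follows from Theorem 1(a). ∎

## 6 A Lower Bound for Mistake-Driven Algorithms

It remains to show that the gains above require learning from correctly classified examples. One construction serves for all three models.

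Take $d$ orthogonal planes and a unit vector $z^i(s)$ in plane $i$. Divide $[0,1]$ into $R$ equal rounds. In the first half of a round, each $z^i$ turns at constant speed through a right angle, either clockwise or anticlockwise. In the second half it rests.

At trial $t$ a plane $i_t$ is selected, either cyclically or uniformly at random. The label $y_t$ is a fair coin flip, and $x_t=y_tz^{i_t}(t/T)$. The unit vector $d^{-1/2}\sum_iz^i(s)$ is a target with margin $\mu=d^{-1/2}$, and it travels along a curve of length $D=\pi R/2$.

**Theorem 4.** *Let $T\ge2Rd$. For either way of selecting planes and for every mistake-driven algorithm, some choice of turning directions gives*
$$\mathbb E\,\mathrm{Mist}\ge\frac{Rd}4=\frac D{2\pi\mu^2}.$$

*Proof.* Choose the directions by independent fair coins, and fix a round and a plane $i$. Pair each outcome with a second one obtained by two changes: reverse the turn of $z^i$ in this round, and reverse the labels of the trials in plane $i$ during the round's resting half. The pairing preserves probability. In the resting half, the paired runs see the same instances in plane $i$ with opposite labels.

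The resting half has at least $d$ trials, so plane $i$ is selected in it with probability at least $1-1/e$. Let $t$ be the first trial at which this happens. Suppose neither run has erred in plane $i$ earlier in the round. The runs agree on all other examples before $t$, so by induction they have the same list of mistakes. They therefore make the same prediction at trial $t$, and one of them errs.

Thus the round contains a mistake in plane $i$ with probability at least $(1-1/e)/2>1/4$. Sum over rounds and planes, and fix directions that attain at least the average. ∎

Each $z^i$ moves by at most $\Delta=\pi R/T$ per trial. The construction fits the three models as follows.

**Epochs.** With cyclic selection, epochs of $d$ trials are $\mu$-separable and have novelty at most $d\Delta$. Take $T=\lceil\pi Rd/\varepsilon\rceil$ and let $R$ grow. Clipped ALMA with $\alpha=\mu/2$ makes at most $12/\mu^2$ mistakes, while every mistake-driven algorithm makes $\Omega(\varepsilon T)$ in expectation on some such data.

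**Paths.** With random selection the data form a path with one piece and $J_1^2=d$. For large $T$, guarded NORMA makes at most $1/\mu^2$ mistakes with high probability. Mistake-driven algorithms can be forced to make $D/(2\pi\mu^2)$.

**Drifting sources.** With random selection the data also form a $(\mu,\theta,\Delta)$-source with $\theta=1/(3d)$. For $d=1$ they form a $(\gamma,\theta,\Delta)$-source for every $\gamma\le1$ and every $\theta$. So in two or more dimensions, mistake-driven algorithms can be forced to err at rate $\Delta/(4\pi)$, whereas the hull rule errs at rate at most $\exp(-(I-o(1))/\Delta)$.

Finally, Theorem 2 needs the continuous classifier to be the one of *maximum* margin. Modify the construction so that the probability of the planes fades to zero before each turn and returns after it, with the remaining mass on one fixed orthogonal example. The distribution is still weakly continuous, and some separating target still moves continuously. But the turns are now unobserved, and for large $T$ every algorithm can be forced to make $\Omega(D/\mu^2)$ mistakes in expectation.
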